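# A Short Proof of the Almost Absolute Continuity Theorem for Convergence to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni (1995) characterized convergence to Nash equilibrium play, in the weak topology, by a condition called almost absolute continuity. The setting is a discounted repeated game with finitely many players and actions and perfect monitoring. Each player best responds to beliefs that give positive probability to every finite history that can occur. I give a short, self-contained proof of this theorem. The main step is to replace a belief by the truth at exactly those histories where the two are already close. The proof does not need Sandroni's additional assumption that positive action probabilities are bounded away from zero, and so answers his question of whether it can be dropped.

**Key words:** Repeated Games, Bayesian Learning, Weak Merging, Almost Absolute Continuity.

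## 1. Introduction

In the theory of rational learning of Kalai and Lehrer (1993a, b), play approaches equilibrium because the true distribution of play is absolutely continuous with respect to each player's beliefs. Sandroni (1995) found the exact condition for convergence in the weak topology. Beliefs need not satisfy absolute continuity themselves, but they must have arbitrarily small perturbations that do. He called this *almost absolute continuity*.[^1]

A coin shows why such perturbations should exist. Suppose that it always lands heads, and that an observer who has seen only heads gives tails probability $1/(t+1)$ at toss $t$. Her errors vanish, yet she gives probability zero to the true sequence. Fix $\eta>0$, and replace each of her forecasts by the correct one whenever it is already within $\eta$ of it. No forecast moves by more than $\eta$. Only finitely many forecasts along the true sequence remain wrong, so that sequence now has positive probability.

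I show that the same rule works in a repeated game. The extra difficulty there is that a player's strategy must remain almost optimal under the perturbed beliefs. This depends on what she expects after her own deviations, where her forecasts may be poor.

Sandroni's proof of necessity switches beliefs to the truth after a fixed date, with exceptions off the play path. This may change some forecasts a great deal. He controls the effect on payoffs by a separate compactness argument (his Lemma A.1), and he obtains absolute continuity from a converse to the theorem of Blackwell and Dubins (1962). The compactness argument requires his assumption R): there is $\sigma>0$ such that every positive probability used by a player is at least $\sigma$. He leaves open whether R) is needed.

The rule above makes all of this unnecessary. It moves *every* forecast by at most $\eta$, so the payoff from every deviation moves by at most a constant times $\eta$. Along almost every path it agrees with the truth from some date on, which gives absolute continuity.

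For sufficiency I follow the known route, from absolute continuity to accurate predictions and from there to equilibrium. The first step is a telescoping sum. The second is carried out on a single path, with no need for approximate subjective equilibria. The paper uses no theorem on merging, martingales or learning without proof.

[^1]: The result is Proposition 4.6 of the working paper. All comparisons refer to that text. I have not consulted the journal version, Sandroni (1998).

## 2. The Model

### 2.1. The Stage Game

1. There are $n$ players. Player $i$ has a finite action set $\Sigma_i$ and a payoff function $u_i:\Sigma\to\mathbb R$, where $\Sigma=\prod_j\Sigma_j$.

2. For distributions $p,q$ on a finite set, $\|p-q\|=\frac12\sum_x|p(x)-q(x)|=\max_B|p(B)-q(B)|$.

### 2.2. The Infinitely Repeated Game

1. The set of finite histories is $H=\bigcup_{t\ge0}\Sigma^t$, and $hx$ is $h$ followed by $x$. For a path $w=(a_1,a_2,\dots)\in\Sigma^\infty$, let $w(t)=(a_1,\dots,a_t)$. The cylinder $C(h)$ consists of the paths that begin with $h$. The cylinders generate the $\sigma$-algebra $\mathcal F$. For a measure $\mu$, I write $\mu(h)$ for $\mu(C(h))$.

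2. A strategy of player $i$ is a map $g_i:H\to\Delta(\Sigma_i)$. For a profile $g$, I identify $g(h)=(g_1(h),\dots,g_n(h))$ with the product distribution on $\Sigma$. The profile induces a probability measure $\mu_g$ on $\mathcal F$ with $\mu_g(ha)=\mu_g(h)\,g(h)(a)$. Its continuation after $h$ is $g_h(x)=g(hx)$, so
$$\mu_g(hx)=\mu_g(h)\,\mu_{g_h}(x). \tag{1}$$

3. Player $i$ has discount factor $\lambda_i\in(0,1)$ and payoff $V_i(g)=E_{\mu_g}\sum_{t\ge1}\lambda_i^t u_i(a_t)$. The strategy $g_i$ is an $\varepsilon$-best response to $g_{-i}$ if $V_i(l_i,g_{-i})\le V_i(g)+\varepsilon$ for every strategy $l_i$. A best response is a $0$-best response. In a Nash equilibrium every player uses a best response. Let
$$K_i=2\max|u_i|\sum_{m\ge1}m\lambda_i^m .$$

4. The profile actually played is $f$. Player $i$ believes that the profile is $f^i$. "Almost surely" always refers to $\mu_f$.

The following assumptions are Sandroni's, and they hold throughout for every player $i$.

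**(S1)** $f^i_i=f_i$, and $f_i$ is a best response to $f^i_{-i}$.

**(S2)** For every $h\in H$, if $\mu_f(h)>0$ then $\mu_{f^i}(h)>0$.

Call a path $w$ *regular* if $\mu_f(w(t))>0$ for all $t$. Since $H$ is countable, almost every path is regular. For regular $w$ and every $t$,
$$(f_i)_{w(t)}\ \text{is a best response to}\ (f^i_{-i})_{w(t)}. \tag{2}$$
Otherwise, switching to a better continuation after $w(t)$ would raise $V_i(f^i)$ by $\lambda_i^t\mu_{f^i}(w(t))$ times the gain. This amount is positive by (S2), contrary to (S1).

## 3. The Motivating Example

This example shows why beliefs should be corrected according to their accuracy and not according to the date. It is not used in the proofs.

Player I chooses $T$ or $B$, and player II chooses $L$ or $R$. Player I receives $1$ when $R$ is played and $0$ otherwise. Player II always receives $0$. Both discount factors are $1/2$. In period $t$:

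1. Player I plays $B$ with probability $2^{-t}$.
2. Player II plays $R$ with probability $1/2$ if $B$ was played in period $t-1$, and with probability $2^{-t}$ otherwise.
3. Player I believes that $R$ has probability $1/(t+1)$, whatever the history. Player II has correct beliefs.

Each player regards all of her strategies as equally good, and every finite history has positive probability under $f$ and under both beliefs. So (S1) and (S2) hold, while R) fails.

The true probability of $R$ in period $t$ is at most $2^{1-t}$. By the Borel–Cantelli lemma, $(T,L)$ is almost surely played from some date on, and player I's forecast errors then tend to zero. However, she is certain that $R$ will occur infinitely often. So absolute continuity fails.

Suppose that her beliefs are replaced by the truth after some fixed date. She now knows that $B$ is rewarded. After a history of any later length $t$, she cannot affect her first payoff. Over the remaining periods, always playing $B$ earns $\sum_{s\ge2}2^{-s}/2=1/4$, whereas $f_I$ earns at most $\sum_{s\ge2}2^{-s}2^{1-t-s}\le2^{-t}$. So for any $\varepsilon<1/4$, her strategy eventually fails to be an $\varepsilon$-best response on every path.

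Now correct only those forecasts whose error is at most $\eta<1/4$. From period 3 on, her error just after $B$ is at least $1/4$, so those forecasts are left alone. She never learns of the reward. Her forecasts along the realized path nevertheless become exactly right in finite time, almost surely.

## 4. Main Concepts and Results

Definitions 4.1–4.4 are those of Sandroni (1995).

**Definition 4.1** For profiles $g$ and $g'$, let
$$d_m(g,g')=\tfrac12\sum_{x\in\Sigma^m}|\mu_g(x)-\mu_{g'}(x)|,\qquad d(g,g')=\sum_{m\ge1}2^{-m}d_m(g,g').$$
The profile $g$ *plays weakly $\varepsilon$-like* $g'$ if $d(g,g')\le\varepsilon$.

The function $d$ is a pseudometric, and $d(g,g')=0$ exactly when $\mu_g=\mu_{g'}$. Its first term gives
$$\|g(h)-g'(h)\|=d_1(g_h,g'_h)\le2\,d(g_h,g'_h). \tag{3}$$

**Definition 4.2** Beliefs and strategies *eventually play weakly like a Nash equilibrium* if the following holds for almost every $w$. For each $\varepsilon>0$ and all sufficiently large $t$, there is a Nash equilibrium $e$ such that $f_{w(t)},f^1_{w(t)},\dots,f^n_{w(t)}$ all play weakly $\varepsilon$-like $e$.

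The equilibrium is common to the $n+1$ profiles, but it may depend on the date. It must be allowed to, since players with correct beliefs can alternate between two stage equilibria.

**Definition 4.3** A profile $k$ with $k_i=f_i$ is an *$\varepsilon$-perturbation* of $f^i$ if there is $A\in\mathcal F$ with $\mu_f(A)\ge1-\varepsilon$ such that, for all $w\in A$ and all $t$:

1. $k_{w(t)}$ plays weakly $\varepsilon$-like $f^i_{w(t)}$;
2. $(f_i)_{w(t)}$ is an $\varepsilon$-best response to $(k_{-i})_{w(t)}$.

**Definition 4.4** The profile $f$ is *almost absolutely continuous* with respect to $f^i$ if, for every $\varepsilon>0$, there is an $\varepsilon$-perturbation $k$ of $f^i$ with $\mu_f\ll\mu_k$. Here $\mu_f\ll\mu_k$ means that every $\mu_k$-null set in $\mathcal F$ is $\mu_f$-null.

The first two propositions give sufficiency.

**Proposition 4.1** *If $f$ is almost absolutely continuous with respect to $f^i$, then $d(f_{w(t)},f^i_{w(t)})\to0$ almost surely.*

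**Proof** - See Appendix.

**Proposition 4.2** *Assume (S1) and (S2). If $d(f_{w(t)},f^i_{w(t)})\to0$ almost surely for every $i$, then beliefs and strategies eventually play weakly like a Nash equilibrium.*

**Proof** - See Appendix.

The next proposition is the new step. It asks only that forecasts of the next period become accurate.

**Proposition 4.3** *Assume (S1) and (S2), and suppose that $\|f(w(t))-f^i(w(t))\|\to0$ almost surely. For $\eta>0$, define*
$$k(h)=\begin{cases}f(h)&\text{if }\|f(h)-f^i(h)\|\le\eta,\\ f^i(h)&\text{otherwise.}\end{cases} \tag{4}$$
*Then $\mu_f\ll\mu_k$. If $2\eta\max\{1,K_i\}\le\varepsilon$, then $k$ is an $\varepsilon$-perturbation of $f^i$, with $A$ the set of all regular paths.*

**Proof** - See Appendix.

Together these give the theorem. The equivalence of (a) and (c) below is Sandroni's Proposition 4.6, without assumption R).

**Proposition 4.4** *Under (S1) and (S2), the following are equivalent.*

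*(a) $f$ is almost absolutely continuous with respect to $f^i$, for every $i$.*

*(b) $d(f_{w(t)},f^i_{w(t)})\to0$ almost surely, for every $i$.*

*(c) Beliefs and strategies eventually play weakly like a Nash equilibrium.*

*(d) $\|f(w(t))-f^i(w(t))\|\to0$ almost surely, for every $i$.*

**Proof** - See Appendix.

**Remark:** Proposition 4.3 gives more than Definition 4.3 requires. The set $A$ has probability one, and the perturbation is small at every history, on or off the path. Also, the proof of Proposition 4.1 does not use condition 2 of Definition 4.3. So, under (S1) and (S2), deleting that condition would not change the meaning of almost absolute continuity.

## 5. Conclusion

The theorem and its definitions are due to Sandroni (1995), as is the idea of building a perturbation by splicing beliefs with the truth. The contribution here is to splice by rule (4), which I have not found in earlier work. This rule shortens the proof of necessity and removes R).

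The other ingredients are known, and I prove them so that the whole argument can be checked here. The criterion in Lemma A.2 and the use of Hellinger sums belong to the classical theory of Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977). See Shiryaev (1996, Section VII.6) and, for their use in merging, Vovk (2007). The first step in the proof of Proposition 4.1 is a finite-horizon form of the Blackwell–Dubins theorem. The proof of Proposition 4.2 combines the limit argument of Sandroni's Proposition 4.5 with the construction by which Kalai and Lehrer (1993b) turn a subjective equilibrium into a Nash equilibrium.

Conditions (b) and (d) are forms of weak merging, introduced by Kalai and Lehrer (1994). Their equivalence is known; see Lehrer and Smorodinsky (1996). Noguchi (2015) treats the different question of which sets of measures a single prior can learn in this sense. Finally, the weak topology matters for the conclusion about exact equilibrium. Levy (2014) shows that play in the Kalai–Lehrer model can remain singular to the play of every exact equilibrium.

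## Appendix

Give the set $S=\prod_{h\in H}\prod_j\Delta(\Sigma_j)$ of profiles the product topology. It is compact and metrizable.

**Lemma A.1.** *The functions $d$ and $V_i$ are continuous. If $\|g(h)-g'(h)\|\le\eta$ for all $h$, then $d(g,g')\le2\eta$ and $|V_i(g)-V_i(g')|\le K_i\eta$.*

**Proof** - Each $\mu_g(h)$ is a polynomial in finitely many coordinates of $g$. So $d$ and $V_i$ are uniformly convergent sums of continuous functions. Next,
$$|\mu_g(ha)-\mu_{g'}(ha)|\le|\mu_g(h)-\mu_{g'}(h)|\,g(h)(a)+\mu_{g'}(h)\,|g(h)(a)-g'(h)(a)|.$$
Summing over $h\in\Sigma^m$ and $a\in\Sigma$ gives $d_{m+1}\le d_m+\eta$, so $d_m\le m\eta$. Both bounds follow, because $\sum_m m2^{-m}=2$ and the expected payoffs in period $m$ differ by at most $2\max|u_i|\,d_m$.

q.e.d.

**Lemma A.2.** *Let $P,Q$ be probability measures on $\mathcal F$. Let $L_t(w)=Q(w(t))/P(w(t))$, which is defined $P$-almost surely. Then $P\ll Q$ if and only if $\inf_tL_t>0$ $P$-almost surely.*

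**Proof** - For $c>0$, let
$$G_c=\{w: Q(w(t))\ge cP(w(t))\text{ for all }t\},\qquad G=\bigcup_{r\ge1}G_{1/r}.$$
The condition on $L_t$ says that $P(G)=1$.

The complement of $G_c$ is a disjoint union of cylinders $C(h)$ with $Q(h)<cP(h)$: stop each path when this inequality first holds. So $Q(G_c)\ge1-c$, and $Q(G)=1$. If $P\ll Q$, then $P(G)=1$.

Conversely, $cP(B\cap G_c)\le Q(B)$ for every cylinder $B=C(h)$, since either $B$ misses $G_c$ or $cP(h)\le Q(h)$. The inequality extends by additivity to the algebra of finite disjoint unions of cylinders, and by the monotone class theorem to $\mathcal F$. Hence $Q(B)=0$ implies $P(B\cap G)=0$. If $P(G)=1$, then $P\ll Q$.

q.e.d.

**Proof of Proposition 4.1** First let $k$ be any profile with $\mu_f\ll\mu_k$. I show that $d(f_{w(t)},k_{w(t)})\to0$ almost surely. Put $P=\mu_f$ and $Q=\mu_k$, fix $m$, and let
$$D(h)=\sum_{x\in\Sigma^m}\Big(\sqrt{\mu_{f_h}(x)}-\sqrt{\mu_{k_h}(x)}\Big)^2,\qquad s_t=\sum_{h\in\Sigma^t}\sqrt{P(h)Q(h)}.$$
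By the Cauchy–Schwarz inequality, $0\le s_t\le1$ and $d_m(f_h,k_h)\le\sqrt{D(h)}$. Expanding the square and using (1),
$$E_P\big[\sqrt{L_t}\,D(w(t))\big]=\sum_{h\in\Sigma^t}\sqrt{P(h)Q(h)}\,D(h)=2(s_t-s_{t+m}).$$
The sum over $t$ telescopes and is at most $2m$. So $\sum_t\sqrt{L_t}\,D(w(t))<\infty$ almost surely. By Lemma A.2, $\inf_tL_t>0$ almost surely. Therefore $D(w(t))\to0$, and $d_m(f_{w(t)},k_{w(t)})\to0$, almost surely. This holds for every $m$, and $d_m\le1$, so the claim follows.

Now let $Z(w)=\limsup_t d(f_{w(t)},f^i_{w(t)})$. Given $\varepsilon>0$, take $k$ and $A$ as in Definitions 4.3 and 4.4. By the claim and the triangle inequality, $Z\le\varepsilon$ almost surely on $A$. So $\mu_f(Z>\varepsilon)\le\varepsilon$ for every $\varepsilon>0$, and $Z=0$ almost surely.

q.e.d.

**Proof of Proposition 4.2** Fix a regular path $w$ on which $d(f_{w(t)},f^i_{w(t)})\to0$ for every $i$. Almost every path is of this kind. Suppose that, for some $\varepsilon>0$, the requirement of Definition 4.2 fails at infinitely many dates. By compactness, along a subsequence of these dates,
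$$(f_{w(t)},f^1_{w(t)},\dots,f^n_{w(t)})\to(g,g^1,\dots,g^n).$$
By continuity and (2), $\mu_{g^i}=\mu_g$, and $g^i_i=g_i$ is a best response to $g^i_{-i}$. It is enough to find a Nash equilibrium $e$ with $\mu_e=\mu_g$. The $d$-distances from all $n+1$ profiles to $e$ then tend to zero along the subsequence, a contradiction.

Call $h$ *on path* if $\mu_g(h)>0$. At such a history $g^i(h)=g(h)$ for all $i$, because $\mu_{g^i}=\mu_g$. Any other history $h$ has a unique initial segment $h'a$ with $h'$ on path and $g(h')(a)=0$. Let $j(h)$ be the least player $j$ with $g_j(h')(a^j)=0$, where $a^j$ is her action in $a$. Define
$$e(h)=\begin{cases}g(h)&\text{if }h\text{ is on path},\\ g^{j(h)}(h)&\text{otherwise.}\end{cases}$$
Then $\mu_e=\mu_g$.

Let player $i$ deviate to $l_i$, and let $h$ have positive probability under $(l_i,e_{-i})$. If $h$ is not on path, then every other player followed $g$ at $h'$, so $j(h)=i$. Thus $e(h)=g^i(h)$ whether or not $h$ is on path. By induction on the length of histories, $(l_i,e_{-i})$ and $(l_i,g^i_{-i})$ induce the same measure. Hence
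$$V_i(l_i,e_{-i})=V_i(l_i,g^i_{-i})\le V_i(g^i)=V_i(e),$$
and $e$ is a Nash equilibrium.

q.e.d.

**Proof of Proposition 4.3** Each $k(h)$ is a product distribution, so $k$ is a profile. Also $k_i=f_i$, since $f^i_i=f_i$.

Let $w=(a_1,a_2,\dots)$ be a regular path on which $\|f(w(t))-f^i(w(t))\|\to0$. Then
$$\frac{\mu_k(w(t))}{\mu_f(w(t))}=\prod_{s<t}\frac{k(w(s))(a_{s+1})}{f(w(s))(a_{s+1})}.$$
Each numerator on the right is the probability of $a_{s+1}$ under $f(w(s))$ or under $f^i(w(s))$, so it is positive by regularity and (S2). By (4), the factors equal $1$ for all large $s$. The ratio is therefore bounded away from zero, and Lemma A.2 gives $\mu_f\ll\mu_k$.

By (4), $\|k(h)-f^i(h)\|\le\eta$ at every history. Lemma A.1 gives $d(k_h,f^i_h)\le2\eta\le\varepsilon$ for every $h$, which is condition 1 of Definition 4.3.

The distance $\|\cdot\|$ between two product distributions does not depend on a factor that they share. So, for any strategy $l_i$, the profiles $(l_i,(k_{-i})_h)$ and $(l_i,(f^i_{-i})_h)$ are also within $\eta$ at every history. If $h=w(t)$ with $w$ regular, Lemma A.1 and (2) give
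$$V_i(l_i,(k_{-i})_h)\le V_i(l_i,(f^i_{-i})_h)+K_i\eta\le V_i(f^i_h)+K_i\eta\le V_i(k_h)+2K_i\eta .$$
Since $2K_i\eta\le\varepsilon$, this is condition 2.

q.e.d.

**Proof of Proposition 4.4** Proposition 4.1 shows that (a) implies (b), and Proposition 4.2 that (b) implies (c). If $f_{w(t)}$ and $f^i_{w(t)}$ play weakly $\varepsilon$-like the same profile, then $\|f(w(t))-f^i(w(t))\|\le4\varepsilon$ by (3) and the triangle inequality. So (c) implies (d). Proposition 4.3 shows that (d) implies (a).

q.e.d.

## References

[1] Blackwell, D., Dubins, L.: Merging of opinions with increasing information. Ann. Math. Statist., 33, 882–886 (1962).

[2] Kabanov, Yu. M., Liptser, R. Sh., Shiryaev, A. N.: On the question of absolute continuity and singularity of probability measures. Math. USSR Sbornik, 33, 203–221 (1977).

[3] Kakutani, S.: On equivalence of infinite product measures. Ann. of Math., 49, 214–224 (1948).

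[4] Kalai, E., Lehrer, E.: Rational learning leads to Nash equilibrium. Econometrica, 61, 1019–1045 (1993a).

[5] Kalai, E., Lehrer, E.: Subjective equilibrium in repeated games. Econometrica, 61, 1231–1240 (1993b).

[6] Kalai, E., Lehrer, E.: Weak and strong merging of opinions. J. Math. Econ., 23, 73–86 (1994).

[7] Lehrer, E., Smorodinsky, R.: Merging and learning. In: Statistics, Probability and Game Theory, IMS Lecture Notes–Monograph Series, 30, 147–168 (1996).

[8] Levy, Y. J.: Limits to rational learning. University of Oxford, Department of Economics Discussion Paper 731 (2014).

[9] Noguchi, Y.: Merging with a set of probability measures: A characterization. Theoretical Economics, 10, 411–444 (2015).

[10] Sandroni, A.: Necessary and sufficient conditions for convergence to Nash equilibrium: The almost absolute continuity hypothesis. University of Pennsylvania, CARESS Working Paper #95-08 (1995; text dated April 25, 2000). Journal version: Games and Economic Behavior, 22, 121–147 (1998).

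[11] Shiryaev, A. N.: Probability, 2nd edition. Springer (1996).

[12] Vovk, V.: Merging of opinions in game-theoretic probability. arXiv:0705.0372 (2007).
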